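# Byzantine-Robust Collaborative Bandits: Sharing Exploration Among Untrusted Participants in a Nonstochastic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ participants who face $K$-armed bandit problems and try to share the cost of exploration. Their losses and the schedule of their $T$ plays are arbitrary, and any number of them may be Byzantine. The benchmark is the best assignment of arms to the honest participants that uses at most $r$ distinct arms. Learning alone gives regret $\tilde O(\sqrt{nKT})$. We prove that this rate cannot be improved if the environment reacts to past plays, even for $r=2$ and with everybody honest. If the environment is oblivious and plays are private, we show that the minimax regret drops to $\tilde\Theta(\sqrt{r(n+K)T})$. In our algorithm, each participant accumulates evidence over time on a private sample of arms and publishes only polylogarithmically many votes. No stochastic assumption or similarity between participants is needed. As a special case, we obtain the optimal regret of context-lumpable stochastic bandits up to logarithmic factors, improving the known bound $\tilde O(\sqrt{r^3(n+K)T})$.

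## I. Introduction

A bandit learner sees only the loss of the arm it plays, so it must pay to discover which of its $K$ arms is good [2]. When $n$ participants choose among the same arms, as the users of a recommendation service do, it is wasteful for each of them to pay in full. Separate learning has total regret $\tilde O(\sqrt{nKT})$ over $T$ plays. If a few arms serve everybody well, one hopes to replace the product $nK$ by the sum $n+K$.

The obstacle is that a participant does not know whose experience to trust. Others may have different tastes, may have played at different times, or may be Byzantine. Awerbuch and Kleinberg [3] treated synchronous participants who form groups with identical expected losses. Christiano [4] removed these assumptions, but under full feedback. Even for honest participants with stochastic losses, the bounds of Lee et al. [5] leave a gap that is linear in the number of groups. This leads to the question of the paper: *What is the optimal regret of collaborative bandit learning when the losses, the schedule and some of the participants are all adversarial?*

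Our starting point is the work of Dong, Wu, Ling and Tian [1] on distributed online gradient descent. They show that a persistent bias can hide inside the step-by-step disagreement among participants. Their remedy, available when the environment is not fully adversarial, is to let each participant average over time *before* anything is combined across participants. Both halves of this idea have analogues under bandit feedback.

The first half resembles our negative result. An environment that reacts to past plays can hide a good arm so well that collaboration is useless.

The second half resembles one feature of the algorithm behind our main result. A participant can average over time only on arms that it keeps returning to, so we let it commit to a private sample of arms and speak only when the accumulated evidence is significant. Where [1] needs i.i.d. losses, we need only that the losses are fixed in advance. The resulting regret is optimal up to logarithmic factors.

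Section II reviews earlier work and Section III defines the model. Section IV gives the lower bound for adaptive environments. Section V gives the algorithm and its guarantees, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

Collaboration with dishonest peers was studied for the search for a good object in [6], where recommendations spread through a public billboard. The work of [3] allows time-varying losses. With $K=O(n)$ and a constant fraction of honest participants, its regret per participant is polylogarithmic in $n$ and linear in the number of groups. We obtain a square-root dependence on the number of groups, without synchrony or identical losses within a group. The guarantee we seek, low regret for every subset of participants at once, is that of [4]; see also [7]. The work of [4] achieves it with full feedback and leaves bandit feedback open. Byzantine-robust bandits with stationary losses are studied in [8], [9].

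With everybody honest, our problem is a contextual bandit whose contexts are the participants. There are at least $2^n$ comparator policies, so the general guarantee of Exp4 [2] is no better than $\sqrt{nKT}$. Better bounds are known under stochastic cluster or low-rank structure [5], [10], [11]. The closest is [5], where contexts are i.i.d. and fall into $r$ unknown groups with equal mean rewards. Its general regret bound is $\tilde O(\sqrt{r^3(n+K)T})$, while its lower bound corresponds to $\sqrt{r(n+K)T}$. We know of no earlier bound with additive dependence on $n$ and $K$ when both the schedule and the losses are arbitrary.

The use of each participant's history against Byzantine attacks, on which [1] builds, goes back to [12], [13]. We also borrow several other tools. Our local learner combines multi-rate Prod [14], implicit exploration [15] and a weight floor as in fixed share [16]. It trades regret between arms in the manner of [17]. Doubling the popularity of arms that beat a random sample follows Clarkson's reweighting method [18]. Controlling adaptivity by counting short transcripts comes from adaptive data analysis [19]. The new ingredient is a division of time into stages. It makes the sampling argument valid at all times simultaneously, although losses vary arbitrarily and recommendations keep arriving.

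Table I summarizes the comparison.

**Table I. Regret against the best assignment with at most $r$ distinct arms**

| | Environment | Byzantine participants | Regret |
|---|---|---|---|
| Separate learners [2] | adaptive | any number | $\tilde O(\sqrt{nKT})$ |
| Lee et al. [5] | stochastic, $r$ groups | none | $\tilde O(\sqrt{r^3(n+K)T})$ |
| Theorem 1 | adaptive | none | $\Omega(\sqrt{nKT})$ |
| Corollary 1 | oblivious | any number | $\tilde\Theta(\sqrt{r(n+K)T})$ |

## III. Problem Statement

There are $n$ participants and $K\ge2$ arms. A fixed unknown set $\mathcal H$ of participants is honest, and the others are Byzantine. They communicate through a public append-only board on which every post carries its author's identity.

At step $t$, a nonempty set $\mathcal N_t$ of participants is active. Each $j\in\mathcal N_t$ has a loss vector $\ell_t^j\in[0,1]^K$. It reads the board, plays an arm $A_t^j$, observes only $\ell_t^j(A_t^j)$, and may then post. The total number of plays $T=\sum_t|\mathcal N_t|$ is known. This covers synchronous play as well as one-at-a-time arrivals.

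For a group $\mathcal G\subseteq\mathcal H$, let $T_{\mathcal G}$ be its number of plays. Its regret against arm $a$ is

$$\mathrm{Reg}(\mathcal G,a):=\sum_t\sum_{j\in\mathcal N_t\cap\mathcal G}\big(\ell_t^j(A_t^j)-\ell_t^j(a)\big).$$

The regret against the best assignment with at most $r$ distinct arms is

$$\mathrm{Reg}_r:=\max\sum_{k=1}^r\mathrm{Reg}(\mathcal G_k,a_k),$$

where the maximum is over all arms $a_1,\dots,a_r$ and all partitions of $\mathcal H$ into possibly empty groups $\mathcal G_1,\dots,\mathcal G_r$.

## IV. Multiplicative Regret Lower Bound in an Adaptive Environment

Call an environment *adaptive* if the loss vectors of a step may depend on the plays at earlier steps.

**Theorem 1.** Suppose that all participants are honest and are active at each of $\tau\ge K$ steps, so that $T=n\tau$. There is a randomized adaptive environment in which every algorithm, even one that pools all observations, has

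$$\mathbb E\,\mathrm{Reg}_2\ge\tfrac1{100}\sqrt{nKT}.$$

Appendix A contains the proof. One arm is slightly better for about half of the participants. The other half receive plausible losses that cancel this advantage exactly, much as the attacker in Example 3 of [1] sends only values that an honest participant could have sent. If a participant examines the arm closely enough to notice the advantage, the environment withdraws it from that participant. This last move is the only adaptive one.

## V. Additive Regret Bounds of Byzantine-Robust Collaborative Bandits in an Oblivious Environment

We now rule out that move.

**Assumption 1 (Oblivious environment).** The sets $\mathcal N_t$ and the vectors $\ell_t^j$ are arbitrary but fixed before the first step.

**Assumption 2 (Private plays).** The Byzantine participants may collude, know all sets $\mathcal N_t$ and all losses, read the board, post anything at any time, and order simultaneous posts. They do not otherwise observe the coins or the plays of honest participants.

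The following example indicates why the order of averaging matters.

**Example 1.** All losses are fair coins, except that arm $a^*$ has mean $\frac12-\Delta$ for half of the participants and $\frac12+\Delta$ for the rest. Averages across participants carry no signal. A participant who spreads its plays evenly needs about $K/\Delta^2$ plays to see one. A participant who stays with one arm can judge it after about $1/\Delta^2$ plays.

The algorithm has parameters $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Put

$$L:=\lceil C_0\ln(2nKT/\delta)\rceil,\qquad M:=2(K+nL^2),$$

where the absolute constant $C_0$ is large enough that

$$(2nKTL)^{20}/\delta\le e^{L/100}.\tag{1}$$

A *scale* is a power of two $D$ with $1\le D\le T$.

**Board.** Each scale has its own copy of the following structure, which everybody computes from the posts. An *item* is a pair $(a,g)$ of an arm and a level $g\ge0$. It owns $2^g$ of the *tickets* $1,\dots,M$. Initially, $(a,0)$ is the *current* item of arm $a$ and owns ticket $a$.

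A vote names a scale and an item. It is counted if the item is current and its author has had fewer than $L^2$ votes counted at that scale. When $(a,g)$ receives its $2^{g+1}$-th counted vote, the item $(a,g+1)$ is created, replaces it as current, and is issued the lowest $2^{g+1}$ unused tickets. Old items keep their tickets. Each new ticket is paid for by one counted vote, so at most $M/2$ tickets are ever issued. An item *exists at step $t$* if it was created before that step began.

**Sessions.** Each honest participant cuts its own plays into *sessions* of planned lengths $\tau=1,2,4,\dots$. A session uses fresh coins and inherits nothing except the board. We omit the participant's superscript from now on. The session uses the scales with

$$D_\tau\le D\le\tau,\qquad D_\tau:=2\max\{L/\epsilon,\ \epsilon L^4\tau\}.$$

If there are none, it always plays arm 1.

For each scale it uses, the session creates $m_D:=\lceil\epsilon D\rceil$ *scouts* and $L^2m_D$ *followers*. Each privately draws an independent uniform ticket from $\{1,\dots,M\}$. One further follower holds ticket 1. Scouts and followers are together called *probes*. Note that $m_D\ge2L$, and that scale $D$ has at most $4\epsilon L^2D$ probes. A probe becomes *awake* once the item owning its ticket exists, and its arm is the arm of that item.

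**Learner.** One learner combines the awake followers of all scales. Follower $i$ of scale $D$ has an arm $a_i$, a rate $\eta_i:=8L/D$, and a weight $w_i$ that starts at 1. At each step the session draws an awake follower $I_t$ with probabilities $q_t(i)\propto\eta_iw_i$, and *proposes* the arm $\tilde A_t:=a_{I_t}$. It also draws an independent uniform $U_t\in[0,1]$.

If $U_t\le\frac12$, it plays the proposal and updates every awake follower by

$$z_i:=\frac{\ell_t(\tilde A_t)\mathbf 1\{i=I_t\}}{q_t(i)+2\eta_i},\qquad \bar z:=\sum_kq_t(k)z_k,\qquad w_i\leftarrow\max\{1,\ w_i(1+\eta_i(\bar z-z_i))\}.\tag{2}$$

Otherwise the weights are unchanged, and the proposal is played unless a meter overrides it as follows.

**Meters.** Each probe of scale $D$ reserves two subintervals of $(\frac12,1]$, each of length $8\tau L/D^2$. All these intervals can be disjoint, since their total length is at most $128\epsilon L^3\tau/D_\tau\le64/L\le\frac12$.

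A probe can run one *meter* at a time, with a precision $B\ge D$, on its arm $a$. The reading starts at zero, and stays there if $B\ge\tau$. Otherwise let $\rho:=8\tau L/B^2$.

- If $U_t$ falls in the initial part of length $\rho$ of the probe's first interval, the reading increases by $\ell_t(\tilde A_t)/\rho$.
- If $U_t$ falls in the corresponding part of the second interval, the session plays $a$ instead of the proposal, and the reading decreases by $\ell_t(a)/\rho$.

The reading thus estimates the accumulated advantage of $a$ over the learner.

**Stages.** At each scale $D$, the session is cut into stages $k=0,1,\dots$ with tolerances $X_k:=2^{\lfloor k/L\rfloor}D$. At the first step of stage $k$, every awake follower of this scale starts a meter of precision $X_k$. It switches the meter off as soon as the reading is at most $-6X_k$. The stage is *completed* at the step when the last of these meters is switched off. The next stage begins at the session's next step. Stages do not affect the learner's weights.

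**Votes.** A scout *watches* its item as follows. In stage $k$, at the first step of the session at which the item exists, it starts a fresh meter of precision $X_k$. Whenever its meter, of precision $B$, reads at most $-30B$, it replaces that meter by a fresh one of precision $2B$. The watch *fires* if either of the following occurs:

1. Its meter, of precision $B$, reads at least $13B$.
2. The stage is completed, the item existed at the stage's first step, and the meter still has precision $X_k$ and reads at least $-2X_k$.

When the watch fires, the scout retires. The session then posts a vote for the item, unless it has already posted $L$ votes at this scale.

**Theorem 2.** Under Assumptions 1 and 2, for any number of Byzantine participants, with probability at least $1-\delta$,

$$\mathrm{Reg}(\mathcal G,a)\le CL^6\Big(\epsilon T_{\mathcal G}+\frac{n+K}{\epsilon}\Big)$$

simultaneously for all $\mathcal G\subseteq\mathcal H$ and all arms $a$, where $C$ is an absolute constant. Each honest participant posts at most $L^3$ votes in total.

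The proof is given in Appendix B. Its outline is as follows. No followed arm gets far ahead of the learner. The followers are a random sample of the tickets, so few tickets can make a watch fire, and honest sessions never run out of votes. An arm that beats many sessions therefore collects enough votes to double its tickets, which can happen only logarithmically often. Byzantine votes merely occupy tickets that were already set aside for them.

**Corollary 1.** Let $2\le r\le\min\{n,K\}$ and $T\ge r(n+K)$. Under Assumptions 1 and 2, the choice $\epsilon=\sqrt{r(n+K)/T}$ and $\delta=1/T$ gives

$$\mathbb E\,\mathrm{Reg}_r=O\big(\sqrt{r(n+K)T}\,\log^6(nKT)\big).$$

Conversely, every algorithm has $\mathbb E\,\mathrm{Reg}_r=\Omega(\sqrt{r(n+K)T})$ in some oblivious environment with all participants honest.

For example, suppose that everybody plays at each of $\tau$ steps, $K=O(n)$, and a constant fraction of the participants is honest, as in [3]. Then the regret per honest participant is $\tilde O(\sqrt{r\tau})$.

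**Corollary 2.** Consider a contextual bandit with $n$ contexts, drawn i.i.d. from any distribution, and $K$ arms. Losses lie in $[0,1]$ and are drawn independently from laws determined by the context and the arm. If the matrix of mean losses has at most $r$ distinct rows, with $r$ known, then expected regret $O(\sqrt{r(n+K)T}\log^6(nKT))$ against the optimal policy is achievable.

**Remark 1.** If $r$ is unknown, the choice $\epsilon=\min\{1,\sqrt{(n+K)/T}\}$ gives $\tilde O(r\sqrt{(n+K)T})$ for all $r$ at once. Corollary 2 also covers independent sub-Gaussian noise: truncate the losses at magnitude $O(\sqrt{\log(KT)})$ and rescale, which multiplies the bound by that factor.

## VI. Conclusions

We have determined the minimax regret of collaborative bandit learning up to logarithmic factors. It is $\sqrt{nKT}$ in an adaptive environment and $\sqrt{r(n+K)T}$ in an oblivious one. In the latter case, Byzantine participants and nonstochastic losses do not change the polynomial rate.

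The results are theoretical, and the constants and logarithmic factors are too large for direct use. Reducing them remains open, as does the question of whether the same rate is possible when Byzantine participants observe honest plays.

## Appendix A. Proof of Theorem 1

Let $\Delta:=\frac1{16}\sqrt{K/\tau}\le\frac1{16}$. The environment draws a uniform arm $a^*$ and independent fair bits $\theta_1,\dots,\theta_n$. Let $\pi_t^j$ be the conditional probability of $\theta_j=1$ given $a^*$ and all plays and observations before step $t$.

Given the past and these hidden variables, the losses of step $t$ are independent Bernoulli variables. All have mean $\frac12$, with one exception. If $\pi_t^j\le\frac34$, then $\ell_t^j(a^*)$ has mean

$$\tfrac12-\Delta\quad\text{if }\theta_j=1,\qquad\qquad \tfrac12+\Delta\frac{\pi_t^j}{1-\pi_t^j}\quad\text{if }\theta_j=0.$$

By induction, the bits $\theta_j$ remain independent given $a^*$ and the observed history. The two means above, weighted by $\pi_t^j$ and $1-\pi_t^j$, average to $\frac12$. Hence, given $a^*$, the observed history and the current plays, the observations of a step are independent fair bits.

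Consequently the algorithm's expected loss is $T/2$, and its plays are independent of $a^*$. In particular, each participant plays $a^*$ exactly $\tau/K$ times in expectation.

The martingale $\pi_t^j$ starts at $\frac12$. It moves only when $j$ plays $a^*$ while $\pi_t^j\le\frac34$, and is then multiplied by $1\pm2\Delta$. The maximal inequality for square-integrable martingales gives

$$\Pr\Big(\max_t|\pi_t^j-\tfrac12|\ge\tfrac14\Big)\le16\cdot4\Delta^2\,\frac{\tau}{K}=\frac14 .$$

Assign $a^*$ to the participants with $\theta_j=1$, and the cyclically next arm to the others. At each play, this assignment has expected loss

$$\tfrac12-\Delta\,\mathbb E\big[\pi_t^j\mathbf 1\{\pi_t^j\le\tfrac34\}\big]\le\tfrac12-\tfrac3{16}\Delta .$$

Therefore $\mathbb E\,\mathrm{Reg}_2\ge\frac3{16}\Delta n\tau=\frac3{256}\sqrt{nKT}$. ∎

## Appendix B. Proof of Theorem 2

We first fix notation and state five lemmas, which are proved in Appendix C. By (1), each of the following is at most $L/100$: the number of scales, the number of sessions of a participant, and one plus the number of levels. The bound on the number of posts follows at once.

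All sessions below belong to honest participants. Within a session, a sum over an interval $J$ of steps runs only over the steps of that session. Define

$$\bar\ell_t:=\sum_iq_t(i)\ell_t(a_i),\qquad \ell(a,J):=\sum_{t\in J}\ell_t(a),\qquad R(a,J):=\sum_{t\in J}\big(\bar\ell_t-\ell_t(a)\big).$$

If the session uses no scale, put $\bar\ell_t:=\ell_t(1)$. Write $R(a)$ when $J$ covers the whole session.

The reading of a meter is a function of the variables $U_t$, $\tilde A_t$ and $\ell_t$. It is therefore defined for every probe, arm, starting step and admissible precision, whether or not that meter is actually run. We call these meters *virtual*. In the same way, every scout has a virtual watch on every item of its scale. Its actual watch is its virtual watch on the item that owns its ticket.

The *term* of an item is the interval of steps at whose beginning it is current. We ignore empty terms. An item of scale $D$ *hits* a session that uses this scale if the virtual watches of all its $m_D$ scouts on that item fire before the last step of the term.

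The first lemma collects the concentration bounds.

**Lemma 1.** With probability at least $1-\delta/3$, the following hold in every session.

(a) If a follower of scale $D$ with arm $a$ is awake throughout $J$, then $R(a,J)\le D$.

(b) Every virtual meter of precision $B$ on arm $a$, started at step $s$, reads within $B$ of $R(a,[s,t])$ after every step $t\ge s$.

(c) The session's total loss exceeds the sum of its one-step conditional expectations by at most $\sqrt{\tau L}$.

Call this event $\mathcal E$. The next two lemmas are deterministic consequences of it.

**Lemma 2.** On $\mathcal E$, every session satisfies $\sum_t(\ell_t(A_t)-\bar\ell_t)\le O(\epsilon L^5\tau+L/\epsilon)$.

**Lemma 3.** On $\mathcal E$, if a session uses scale $D$ and is hit by no item of arm $a$ at that scale, then $R(a)\le LD$.

The last two lemmas show that hits are rare.

**Lemma 4.** Outside an event of probability at most $\delta/3$, the following holds on $\mathcal E$. For every session and every scale $D$ it uses, the items on which some virtual watch of the session fires own at most $LM/(8m_D)$ tickets in total.

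**Lemma 5.** With probability at least $1-\delta$, the event $\mathcal E$ holds and every item of every scale $D$ hits at most $3LM/m_D$ sessions.

We now prove the theorem. Work on the event of Lemma 5 and fix an arm $a$. Say that a session is *hit at $D$* if some item of arm $a$ and scale $D$ hits it. Summing over levels, at most $L^2M/(\epsilon D)$ sessions are hit at $D$.

Every session satisfies

$$R(a)\le2LD_\tau+2L\sum_DD\,\mathbf 1\{\text{it is hit at }D\}.\tag{3}$$

Indeed, if it uses no scale, then $R(a)\le\tau<D_\tau$. If it is hit at every scale it uses, then it is hit at $D=\tau$, and $R(a)\le\tau$. Otherwise, let $D$ be the smallest used scale at which it is not hit. Lemma 3 gives $R(a)\le LD$, and either $D<2D_\tau$ or the session is hit at $D/2$.

The members of $\mathcal G$ have at most $nL$ sessions, whose planned lengths sum to at most $2T_{\mathcal G}$. Adding (3) and Lemma 2 over these sessions gives

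$$\mathrm{Reg}(\mathcal G,a)\le O\Big(\epsilon L^5T_{\mathcal G}+\frac{nL^3}{\epsilon}\Big)+2L\sum_DD\cdot\frac{L^2M}{\epsilon D}=O\Big(\epsilon L^5T_{\mathcal G}+\frac{L^4M}{\epsilon}\Big).$$

Since $M\le2L^2(n+K)$, the theorem follows. ∎

## Appendix C. Proofs of Supporting Lemmas and Corollaries

We repeatedly use the following consequence of (1). A union of at most $(2nKTL)^{20}$ events, each of probability at most $2e^{-L/2}$, has probability at most $\delta/3$.

### A. Proof of Lemma 1

Conditional expectations here and in Lemma 2 are taken given all tickets and everything before the current step.

(a) Let $\Lambda$ be the sum of the rates of all followers of the session. Then

$$\Lambda\le\frac L{100}\cdot32\epsilon L^3\le\frac{\epsilon L^4}3 .$$

Put $\phi_{t,i}:=1+\eta_i(\bar z-z_i)$ if $U_t\le\frac12$, and $\phi_{t,i}:=1$ otherwise. Since $\eta_iz_i\le\frac12$, we have $\phi_{t,i}\ge\frac12$.

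The choice of $q_t$ gives $\sum_iw_i\phi_{t,i}=\sum_iw_i$, with sums over awake followers. The floor in (2) adds at most 1 per follower per step. By (1), all weights therefore stay in $[1,e^L]$. As the floor only raises weights, a follower that is awake throughout $J$ satisfies

$$\prod_{t\in J}\phi_{t,i}\le e^L.\tag{4}$$

Write $\eta=\eta_i$ and suppose that $U_t\le\frac12$. Then $\bar z\in[0,1]$ and $\phi_{t,i}\ge(1+\eta\bar z)(1-\eta z_i)$. Also,

$$\frac1{1-\eta z_i}\le1+\frac{\eta\,\ell_t(a_i)\mathbf 1\{I_t=i\}}{q_t(i)} .$$

It follows that

$$\frac1{\phi_{t,i}}\le1-\eta\bar z+\eta^2+\frac{\eta\,\ell_t(a_i)\mathbf 1\{I_t=i\}}{q_t(i)} .$$

The expectation of $\bar z$ over $I_t$ is

$$\sum_k\frac{q_t(k)^2\,\ell_t(a_k)}{q_t(k)+2\eta_k}\ge\bar\ell_t-2\Lambda .$$

Using $\eta\le\Lambda$ and averaging also over $U_t$, we obtain

$$\mathbb E_t\big[1/\phi_{t,i}\big]\le\exp\Big(-\frac\eta2\big(\bar\ell_t-\ell_t(a_i)-3\Lambda\big)\Big).$$

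Hence the product over $t\in J$ of $\phi_{t,i}^{-1}\exp\big(\frac\eta2(\bar\ell_t-\ell_t(a_i)-3\Lambda)\big)$ has expectation at most 1, given that the follower is awake at the start of $J$. By Markov's inequality and (4), except with probability $e^{-L}$,

$$R(a_i,J)\le\frac{4L}\eta+3\Lambda\tau\le\frac D2+\epsilon L^4\tau\le D .$$

(b) The claim is trivial for $B\ge\tau$. Otherwise, each increment of the reading has conditional mean $\bar\ell_t-\ell_t(a)$. Its deviation from that mean and its conditional variance are both at most $2/\rho$.

Freedman's inequality [20] states that a martingale started at zero, with increments bounded by $c$ in absolute value and total conditional variance at most $v$, ever reaches absolute value $B$ with probability at most $2\exp(-B^2/(2v+2cB/3))$. With $c=2/\rho$, $v=2\tau/\rho$ and $B<\tau$, this is at most $2e^{-3L/2}$.

(c) By the Azuma–Hoeffding inequality, this fails with probability at most $e^{-2L}$.

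A union bound over sessions, probes, arms, intervals and precisions, which are powers of two, finishes the proof. ∎

### B. Proof of Lemma 2

The conditional expected loss at step $t$ is $\bar\ell_t+\sum\rho\,(\ell_t(a)-\bar\ell_t)$. The sum is over the meters that are actually sampling, each with its own rate $\rho$ and arm $a$. Thus a meter that runs during $J$ contributes $-\rho R(a,J)$ in total.

Before its last step, a meter of precision $B$ reads more than $-30B$. One step changes $R$ by at most $1\le B$. By Lemma 1(b), $-R(a,J)\le32B$, so the contribution is at most $256\tau L/B$.

In stage $k$, a probe uses each of the precisions $X_k,2X_k,\dots$ at most once. Moreover, $\sum_k1/X_k\le2L/D$. A probe of scale $D$ therefore contributes at most $1024\tau L^2/D$. Summing over the at most $4\epsilon L^2D$ probes of each scale, and then over scales, gives $O(\epsilon L^5\tau)$. Lemma 1(c) adds $\sqrt{\tau L}\le\epsilon\tau+L/\epsilon$. ∎

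### C. Proof of Lemma 3

Consider a virtual watch on an item of arm $a$, in a stage of tolerance $X$. Suppose that its first meter in this stage starts at step $s'$, and that the watch has not fired by the end of step $t$ of the stage. Let $B$ be the precision in use at step $t$.

Each earlier meter, of precision $B'\in\{X,2X,\dots,B/2\}$, covers an interval on which $R(a,\cdot)\le-29B'$. The present meter covers an interval on which $R(a,\cdot)\le14B$. Hence

$$R(a,[s',t])\le-29(B-X)+14B\le14X.\tag{5}$$

If $B\ge2X$, the middle expression is at most $-X$. Suppose now that $[s',t]$ is an entire completed stage. If $B=X$, the second firing rule shows that the reading is below $-2X$. In both cases,

$$R(a,[s',t])\le-X.\tag{6}$$

By hypothesis, for every item of arm $a$, some virtual watch does not fire before the last step of the item's term. Call a stage *regular* if it is completed and its interval of steps contains no last step of a term of arm $a$. By (6), a regular stage $k$ contributes at most $-X_k$ to $R(a)$.

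Only the final stage can fail to be completed, so at most $L/100$ stages are irregular. The terms cut them into at most $L/50$ pieces. The watch on the item that is current during a piece starts a first meter at the session's first step in that piece. By (5), allowing 1 for the last step of the term, each piece contributes at most $15X^*$, where $X^*$ is the tolerance of the final stage. The irregular stages thus contribute at most $0.3LX^*$.

If $X^*=D$, this proves the lemma. Otherwise there are $L$ stages of tolerance $X^*/2$, and at least $0.99L$ of them are regular. Then

$$R(a)\le0.3LX^*-0.495LX^*<0.\qquad∎$$

### D. Proof of Lemma 4

Fix a session and a scale $D$. We construct a set of items that contains every item on which a watch fires, avoids all followers, and has a short description. In the first two steps we work on $\mathcal E$.

**Step 1: Two reference arms per stage.** Consider a stage $[s,e]$ of tolerance $X$. At least one follower is awake at $s$, namely the one holding ticket 1. Choose a follower whose meter is not switched off before step $e$, and let $b$ be its arm.

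Lemma 1(b) gives $R(b,[s,t])\ge-7X-1\ge-8X$ for all $t\in[s,e]$. Lemma 1(a) gives $R(b,J)\le X$ for all intervals $J\subseteq[s,e]$. Writing $J$ as the difference of two prefixes, we obtain

$$-9X\le R(b,J)\le X\qquad\text{for all intervals }J\subseteq[s,e].\tag{7}$$

If the stage is completed, let $c$ minimize $\ell(\cdot,[s,e])$ among the arms of the followers of scale $D$ that are awake at $s$. Its value of $R$ is at most $-5X$ when its meter is switched off, and it gains at most $X$ afterwards. Thus

$$R(c,[s,e])\le-4X.\tag{8}$$

**Step 2: Suspect items.** Call an item with arm $a$ *suspect* if one of the following holds in some stage:

(i) The item exists throughout an interval $J\subseteq[s,e]$ with $\ell(b,J)-\ell(a,J)>10X$.

(ii) The stage is completed, the item exists at $s$, and $\ell(a,[s,e])<\ell(c,[s,e])$.

Note that $\ell(b,J)-\ell(a,J)=R(a,J)-R(b,J)$.

No follower of scale $D$ holds a ticket of a suspect item. Condition (i) is excluded by Lemma 1(a) and (7), and condition (ii) by the choice of $c$.

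Every item on which a virtual watch fires is suspect. Under the first firing rule, the meter's interval $J$ has $R(a,J)\ge12X$, and (7) gives (i). Under the second rule, $R(a,[s,e])\ge-3X$, and (8) gives (ii).

**Step 3: Counting.** Condition on all coins outside this session, including those of the Byzantine participants. The session's random followers still have independent uniform tickets.

By Assumptions 1 and 2, the session affects the outside only through its posts. Its list of posts at all scales, with their steps, therefore determines the whole history of the board. In particular, it determines the creation times and the tickets of all items. This list has at most $L^2$ entries.

A stage of tolerance at least $\tau$ is never completed, so there are at most $L^2$ stages. Describe each by $(s,e,b,c)$, leaving $c$ blank if the stage is not completed. Since the losses are fixed, the list of posts and the list of stage descriptions together determine the set of suspect tickets.

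By (1), each entry of either list has at most $e^{L/100}$ possible values, including a blank. The set of suspect tickets thus belongs to a family of at most $e^{L^3/50}$ sets, and this family does not depend on the session's coins.

A fixed set of more than $LM/(8m_D)$ tickets avoids all $L^2m_D$ random followers with probability at most $e^{-L^3/8}$. Except with probability $e^{L^3/50-L^3/8}\le e^{-L}$, no such set in the family avoids them. By Step 2, the actual set of suspect tickets then has the claimed size on $\mathcal E$. A union bound over sessions and scales finishes the proof. ∎

### E. Proof of Lemma 5

Condition on all coins except the tickets of the scouts. We do not condition on $\mathcal E$. We reveal information about these tickets only when it is needed.

When the virtual watch of a scout on an item first fires, we *query* whether that item owns the scout's ticket, unless the scout has already answered yes to an earlier query. Queries within a step are made in a fixed order. A positive answer is exactly the firing of an actual watch.

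The learners, the stages, the virtual watches and the board are all determined by the conditioned coins and the answers so far. Indeed, a scout's ticket otherwise affects only the plays made in its own reserved intervals. No other probe and no weight update uses those plays, and by Assumptions 1 and 2 nobody else reacts to them.

Given the previous answers, a scout that has not answered yes therefore has a ticket that is uniform among those not yet excluded for it. Only issued tickets can be excluded, and there are at most $M/2$ of them. A query on an item of level $g$ thus has conditional probability $p$ of a positive answer with

$$2^g/M\le p\le2^{g+1}/M.\tag{9}$$

Consider either all queries of one session at one scale, or all queries on one item. Let $Y$ be the running number of positive answers and $P$ the running sum of their conditional probabilities. Both $\exp(Y-(\mathrm e-1)P)$ and $\exp((1-1/\mathrm e)P-Y)$ are nonnegative supermartingales. By the maximal inequality, except with probability $2e^{-L/2}$,

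$$Y\le(\mathrm e-1)P+L/2\qquad\text{and}\qquad P\le2Y+L\tag{10}$$

hold at all times. With probability at least $1-\delta$, we therefore have $\mathcal E$, the conclusion of Lemma 4, and (10) for all these families of queries. Assume this from now on.

For one session and scale, Lemma 4 and (9) give

$$P\le m_D\cdot\frac2M\cdot\frac{LM}{8m_D}=\frac L4 .$$

By (10), $Y<L$. Hence every positive answer is posted as a vote. An honest participant posts fewer than $L^2$ votes per scale, so each of its votes for a current item is counted.

Now suppose that an item of level $g$ and scale $D$ hits $h$ sessions. Consider the queries on this item made before the last step of its term. All positive answers among them are counted votes, and the item is still current afterwards. Thus $Y<2^{g+1}$.

In each hit session, all $m_D$ virtual watches on the item have fired by then, and fewer than $L$ scouts have been exempted by an earlier positive answer. Each hit session has therefore supplied at least $m_D-L\ge m_D/2$ queries. By (9) and (10),

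$$h\cdot\frac{m_D}2\cdot\frac{2^g}M\le P\le2^{g+2}+L .$$

Hence $h\le(8+2L)M/m_D\le3LM/m_D$. ∎

### F. Proofs of Corollaries 1 and 2

Summing Theorem 2 over the groups of a partition shows that, with probability at least $1-\delta$,

$$\mathrm{Reg}_r\le CL^6\Big(\epsilon T+\frac{r(n+K)}\epsilon\Big)\tag{11}$$

for every $r\ge1$. With $\delta=1/T$, the failure event adds at most 1 to the expectation. This proves the upper bound in Corollary 1.

The lower bound is a standard direct-sum argument. By Theorem 5.1 of [2], for $k\ge2$ arms and $\tau\ge k$ steps there is a distribution over loss sequences on which every algorithm has expected regret at least $\sqrt{k\tau}/20$. We use it in two ways:

- Give each of the $n$ participants $\lfloor T/n\rfloor$ plays of an independent instance on arms $1,\dots,r$, with loss 1 on all other arms.
- Give each of $r$ participants $\lfloor T/r\rfloor$ plays of an independent instance on all $K$ arms.

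Any remaining plays have zero losses. In both constructions, the individually best arms form an assignment with at most $r$ distinct arms. The other participants' observations are only independent randomness for a given instance, so the individual lower bounds add. We obtain $\Omega(\sqrt{rnT})$ and $\Omega(\sqrt{rKT})$, and the larger of the two is $\Omega(\sqrt{r(n+K)T})$.

Corollary 2 is trivial if $T<r(n+K)$. Otherwise, simulate one honest participant per context. Draw all contexts and all loss vectors in advance and condition on them, so that Assumption 1 holds. Some optimal policy uses at most $r$ distinct arms, so the realized regret against it is at most $\mathrm{Reg}_r$. Apply (11) with the parameters of Corollary 1 and take expectations. ∎
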